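\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\SV}{\mathsf{SV}}
\newcommand{\st}{\operatorname{start}}
\newcommand{\en}{\operatorname{end}}
\newcommand{\stat}{\operatorname{status}}
\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Basic}{\mathcal B}
\newcommand{\Min}{\mathcal M_{\min}}
\newcommand{\Max}{\mathcal M_{\max}}
\newcommand{\Lat}{\mathcal L}
\newcommand{\E}{\mathcal E}
\newcommand{\Lift}{\mathrm{Lift}}
\newcommand{\env}{\mathit{env}}
\newcommand{\clk}{\mathit{clk}}

\title{Dichotomies for Timeline-Based Planning and Synthesis\\
over Extensions of Allen's Basic Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In timeline-based planning, synchronization rules constrain the time intervals
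during which the components of a system hold given values. Strategies can be
synthesized in exponential time when the rules have singly exponential
deterministic automata, and recent work has looked for the interval relations
that allow this. We settle the question for every subset $\Gamma$ of Allen's
algebra that contains the thirteen basic relations. For disjunction-free rules
over $\Gamma$, singly exponential deterministic automata exist exactly when
$\Gamma$ lies in an explicit class of 1657 of the 8192 relations. Strategy
existence is EXPTIME-complete in that case and 2EXPTIME-complete otherwise. With
or without disjunctions, plan existence is PSPACE-complete when $\Gamma$ lies in
one of two explicit classes of 1889 relations, and EXPSPACE-complete otherwise.
We also show that rules over the whole algebra have doubly exponential
deterministic automata, one exponential fewer than earlier constructions give.
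\end{abstract}

\section{Introduction}

\emph{Timeline-based} planning was devised for the scheduling of space
operations~\cite{Mus94}. A system is described by state variables. The history
of each variable is a sequence of labeled time intervals, called tokens, and
synchronization rules require that certain tokens be accompanied by others in
prescribed temporal relations. In the formalization of~\cite{COU16}, plan
existence is EXPSPACE-complete~\cite{GMCO17}. It becomes PSPACE-complete in the
\emph{qualitative} case, where rules only compare the endpoints of
tokens~\cite{DGLM20}.

\emph{Timeline-based games} add an adversarial environment. Strategy existence
for these games is 2EXPTIME-complete~\cite{GMOCR20}, and controllers can be
extracted from a doubly exponential deterministic finite automaton
(DFA)~\cite{AGGMP24}. To save an exponential, Acampora et
al.~\cite{ADGGMS24} introduced \emph{eager} qualitative rules and determined
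which of Allen's basic relations~\cite{All83} they can express. Some, such as
\emph{overlaps}, are left out. They asked whether their fragment is maximal. In
a revised version, Della Monica, Montanari, and Sala~\cite{DMS25} corrected the
definition by excluding disjunctions, and proved that disjunctions rule out
singly exponential DFAs. They left open whether the other restriction, which
limits the relations between tokens, is necessary.

In this paper, we determine which relations between tokens can be allowed. We
work with the whole of Allen's algebra, whose $2^{13}$ relations are the unions
of basic ones. It includes common requirements such as ``these two activities do
not overlap'' and ``these two tokens are different''. We exhibit two classes
$\Min$ and $\Max$ of 1889 relations each, whose intersection $\Lat$ has 1657
relations. For \emph{every} set $\Gamma$ of relations that contains the basic
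ones, disjunction-free rules over $\Gamma$ behave as follows.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
 & NFA size & DFA size & plan existence & strategy existence\\
\midrule
$\Gamma\subseteq\Lat$ & singly exp. & singly exp. & PSPACE & EXPTIME\\
else, $\Gamma\subseteq\Min$ or $\Gamma\subseteq\Max$
 & singly exp. & doubly exp. & PSPACE & 2EXPTIME\\
all other $\Gamma$ & doubly exp. & doubly exp. & EXPSPACE & 2EXPTIME\\
\bottomrule
\end{tabular}
\end{center}

Each problem is complete for the class shown, and each doubly exponential size
has an unconditional lower bound. Plans are finite, and games are played on the
word encoding of~\cite{ADGGMS24}, in which every prefix of a play is itself a
plan.

The class $\Lat$ contains all qualitative constraints, so the eager fragment is
not maximal, whereas adding any one relation to $\Lat$ costs a full exponential.
Adding just ``not equal'' to the basic relations makes plan existence as hard as
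it is with numerical constraints. If disjunctions are allowed, the results on
plan existence are unchanged, and strategy existence is 2EXPTIME-complete in
every row. In particular, qualitative games are 2EXPTIME-complete.

Two arguments do most of the work. The first shows that an arbitrary relation
outside $\Lat$ can carry a bit across an exponential distance
(Lemma~\ref{lem:lift}). The second gives a doubly exponential DFA for the whole
algebra (Lemma~\ref{lem:few}). Expanding unions into disjunctions and
applying~\cite{AGGMP24} would give a triply exponential one.

For the satisfiability of interval networks, Nebel and B\"urckert~\cite{NB95}
found the unique maximal tractable class containing the basic relations,
ORD-Horn, and Krokhin, Jeavons, and Jonsson~\cite{KJJ03} completed the
classification. Our frontier is different: ``not equal'' is ORD-Horn, yet it
lies in neither $\Min$ nor $\Max$. The closure properties that define our
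classes adapt to tokens the $\underline X$-property of Gutjahr, Welzl, and
Woeginger~\cite{GWW92} and the max-closed constraints of Jeavons and
Cooper~\cite{JC95}. Gottlob, Koch, and Schulz~\cite{GKS06} used the former to
obtain a dichotomy for the evaluation of conjunctive queries on a given tree.

Section~\ref{sec:background} fixes the definitions, and
Section~\ref{sec:classes} presents the three classes. Section~\ref{sec:partial}
describes how a rule is matched along a word. Sections~\ref{sec:nfa}
and~\ref{sec:dfa} build nondeterministic (NFA) and deterministic automata.
Section~\ref{sec:lower} gives the constructions for the lower bounds,
Section~\ref{sec:main} proves the two dichotomies, and
Section~\ref{sec:conclusions} lists open questions.

\section{Background}\label{sec:background}

This section recalls planning problems and games, with Allen's relations as the
atoms of rules.

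\subsection{Timeline-Based Planning}

An \emph{interval} $I$ has integer endpoints $\st(I)<\en(I)$. Two intervals
$I,J$ stand in exactly one of thirteen \emph{basic relations}. These are
equality $\rel{eq}$, the six relations
\[
\begin{array}{llll}
\rel b: & \en(I)<\st(J), & \rel s: & \st(I)=\st(J),\ \en(I)<\en(J),\\
\rel m: & \en(I)=\st(J), & \rel d: & \st(I)>\st(J),\ \en(I)<\en(J),\\
\rel o: & \st(I)<\st(J)<\en(I)<\en(J), & \rel f: & \st(I)>\st(J),\ \en(I)=\en(J),
\end{array}
\]
and their converses $\rel{bi},\rel{mi},\rel{oi},\rel{si},\rel{di},\rel{fi}$.
Let $\Basic$ be the set of basic relations. A \emph{relation} is a set
$R\subseteq\Basic$, read as a union, and we identify $r\in\Basic$ with $\{r\}$.

\begin{definition}[Timelines and plans]
A \emph{state variable} $x$ has a finite domain $V_x$ and a transition function
$T_x:V_x\to2^{V_x}$. A \emph{token} for $x$ is an interval with a value in
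$V_x$. A \emph{timeline} of horizon $H\ge1$ is a sequence of tokens covering
$[0,H]$, in which each token meets the next and a value $v$ is followed by a
value in $T_x(v)$. A \emph{plan} over a set $\SV$ of variables has one timeline
per variable, all with the same horizon.
\end{definition}

\begin{definition}[Rules and planning problems]
Let $\Gamma$ be a set of relations. A \emph{$\Gamma$-rule} has the form
\[
a_0[x_0=v_0]\to\E_1\vee\dots\vee\E_k
\qquad\text{or}\qquad \top\to\E_1\vee\dots\vee\E_k .
\]
Each \emph{statement} $\E_i$ has the form
$\exists a_1[x_1=v_1]\dots a_p[x_p=v_p].\,\mathcal C$. The \emph{clause}
$\mathcal C$ is a possibly empty conjunction of \emph{atoms} $a\,R\,b$, where
$R\in\Gamma$ and $a,b$ are distinct names among $a_1,\dots,a_p$ and the
\emph{trigger} $a_0$, if present. The rule is \emph{disjunction-free} if $k=1$.
A \emph{$\Gamma$-problem} is a pair $P=(\SV,S)$, where $S$ is a set of
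$\Gamma$-rules over $\SV$.
\end{definition}

A \emph{match} of a statement in a plan maps each name, including the trigger,
to a token with the required variable and value, so that all atoms hold.
Different names may be mapped to the same token. A rule with a trigger is
satisfied if every token for $x_0$ with value $v_0$ is the image of $a_0$ in a
match of some $\E_i$. A triggerless rule is satisfied if some $\E_i$ has a
match. A \emph{solution} is a plan satisfying all rules, and \emph{plan
existence} asks whether there is one.

The \emph{qualitative} rules of~\cite{DGLM20,ADGGMS24} have atoms $t\le t'$ and
$t<t'$, where $t,t'$ are endpoints of names. Such an atom is a relation between
two names, or is trivially true or false. Conversely, each basic relation is a
conjunction of such atoms.

A plan of horizon $H$ is encoded by a word $\sigma_0\cdots\sigma_{H-1}$. Here
$\sigma_i(x)$ is the value of the token for $x$ that starts at time $i$, or
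$\circlearrowleft$ if there is none. This is the encoding of~\cite{ADGGMS24},
without the redundant values of ending tokens. An automaton \emph{for $P$}
accepts exactly the encodings of solutions. \emph{Singly} and \emph{doubly
exponential} mean $2^{|P|^{O(1)}}$ and $2^{2^{|P|^{O(1)}}}$.

\subsection{Timeline-Based Games}

We use the games of~\cite{GMOCR20,AGGMP24}, played one letter at a time. A
\emph{$\Gamma$-game} $G$ has variables owned by Charlie, variables owned by Eve,
and two sets of $\Gamma$-rules: the system rules and the domain rules. Each
value is tagged as controllable or uncontrollable.

At each time $i>0$, Charlie chooses which current tokens with controllable
values end, and then Eve does the same for the others. A token whose value has
no successor cannot be ended. Next, Charlie and then Eve choose legal values for
the new tokens of their own variables. At time $0$ they choose the initial
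values. Every nonempty prefix of the resulting word encodes a plan, whose last
tokens end at its horizon. The prefix is \emph{successful} if this plan
satisfies the system rules, and \emph{admissible} if it satisfies the domain
rules.

A strategy of Eve is \emph{admissible} if it produces an admissible prefix
against every strategy of Charlie. A strategy of Charlie is \emph{winning} if it
produces a successful prefix against every admissible strategy of Eve.
\emph{Strategy existence} asks whether there is a winning strategy.

\begin{lemma}\label{lem:game}
Given DFAs for the system and domain rules of $G$, one can decide strategy
existence, and compute a finite-state winning strategy if there is one, in time
polynomial in the sizes of the DFAs and singly exponential in $|G|$.
\end{lemma}

\begin{proof}
The arena records the states of both DFAs, the current values, and the choices
made so far at the current time. Let $W$ be the set of positions from which Eve
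can force an admissible prefix. A play is consistent with some admissible
strategy if and only if it reaches an admissible prefix and stays in $W$ until
then. Indeed, outside $W$ Charlie can avoid such prefixes forever. Conversely,
Eve can follow the given play and switch to her forcing strategy if Charlie
deviates. A monitor of constant size therefore turns Charlie's objective into a
B\"uchi condition. B\"uchi games are solvable in polynomial time with positional
strategies~\cite{GTW02}.
\end{proof}

\section{Three Well-Behaved Classes of Relations}\label{sec:classes}

Write $I\prec J$ if $\en(I)\le\st(J)$. The tokens of a timeline are linearly
ordered by $\prec$, so two matches can be combined by taking the earlier, or the
later, token for each name. Our classes consist of the relations that survive
this operation.

\begin{definition}[Crossings and closed relations]
A \emph{crossing} of $R$ consists of intervals $I_0\prec I_1$ and
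$J_0\prec J_1$ with $I_0\,R\,J_1$ and $I_1\,R\,J_0$. The class $\Min$ contains
the relations $R$ such that $I_0\,R\,J_0$ in every crossing. The class $\Max$
contains those such that $I_1\,R\,J_1$ in every crossing. We set
$\Lat=\Min\cap\Max$.
\end{definition}

Suppose that $I\,R\,J$ and $I'\,R\,J'$, where $I,I'$ are equal or ordered by
$\prec$, and so are $J,J'$. The two pairs are either ordered componentwise or
form a crossing. Hence
\begin{equation}\label{eq:closed}
\min(I,I')\,R\,\min(J,J')\ \text{ if }R\in\Min,\qquad
\max(I,I')\,R\,\max(J,J')\ \text{ if }R\in\Max .
\end{equation}
Minimum and maximum preserve $<$ and $\le$ between numbers, so all qualitative
atoms belong to $\Lat$. The classes are closed under intersection, so
$\Basic\subseteq\Lat$. The following table gives a complete description.

\begin{center}\small
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
$r$ & $\mu(r)$ & $r$ & $\nu(r)$\\
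\midrule
$\rel{b,m,o,fi,di}$ & $\{\rel b\}$ & $\rel{b,m,o,s,d}$ & $\{\rel b\}$\\
$\rel{s,eq,si}$ & $\{\rel{b,m}\}$ & $\rel{f,eq,fi}$ & $\{\rel{b,m}\}$\\
$\rel{d,f,oi}$ & $\{\rel{b,m,o,s,d}\}$ & $\rel{di,si,oi}$ & $\{\rel{b,m,o,fi,di}\}$\\
$\rel{mi}$ & $\{\rel{b,m,o,s,d,f,eq,fi}\}$ & $\rel{mi}$ & $\{\rel{b,m,o,fi,di,s,eq,si}\}$\\
$\rel{bi}$ & $\Basic$ & $\rel{bi}$ & $\Basic$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:classes}
A relation belongs to $\Min$ if and only if both it and its converse, taken as
$R$, satisfy:
\begin{enumerate}
\item if $\rel b\in R$, then $\mu(r)\subseteq R$ for all $r\in R$;
\item if $\rel m,\rel{mi}\in R$, then $\rel f,\rel{eq},\rel{fi}\in R$.
\end{enumerate}
The same holds for $\Max$, with $\nu$ in place of $\mu$ and
$\rel s,\rel{eq},\rel{si}$ in place of $\rel f,\rel{eq},\rel{fi}$. Moreover,
$|\Min|=|\Max|=1889$ and $|\Lat|=1657$.
\end{lemma}

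\begin{proof}
In a crossing, either $I_0\,\rel b\,J_1$, or $J_0\,\rel b\,I_1$, or
\[
\st(J_1)\le\en(I_0)\le\st(I_1)\le\en(J_0)\le\st(J_1).
\]
In the last case $I_0\,\rel m\,J_1$ and $I_1\,\rel{mi}\,J_0$, and $I_0,J_0$ are
arbitrary intervals with a common end. This gives Condition~2. In the first
case, let $r$ be the basic relation from $I_1$ to $J_0$. Since $J_1$ can be
moved far to the right, $I_0$ can be any interval ending no later than
$\st(I_1)$. Its possible relations to $J_0$ are determined by the position of
$\st(I_1)$ relative to $J_0$, and they form $\mu(r)$. This gives Condition~1.
The second case is the first one for the converse relation. Reversing time gives
the statement for $\Max$.

Among the relations containing neither $\rel b$ nor $\rel{bi}$, there are
$3\cdot2^9+2^6=1600$ in $\Min$ and $3\cdot2^9+2^4=1552$ in $\Lat$. Consider
those containing $\rel b$ but not $\rel{bi}$. In $\Min$, there are $8$ with
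$\rel{mi}$, $64$ with $\rel d$ but not $\rel{mi}$, and $72$ with neither. In
$\Lat$, there are $2$ with $\rel{mi}$, and $16$, $8+8$, and $18$ without it,
according to whether both, one, or none of $\rel d,\rel{di}$ occur. Only the
full relation contains both $\rel b$ and $\rel{bi}$. The totals are
$1600+2\cdot144+1$ and $1552+2\cdot52+1$.
\end{proof}

For example, $\{\rel{o,oi}\}$ and $\{\rel{d,di}\}$ belong to $\Lat$, although
they are not conjunctions of endpoint comparisons. The relation $\{\rel{b,fi}\}$
belongs only to $\Min$, and $\{\rel{b,s}\}$ only to $\Max$. The relations
$\{\rel{m,mi}\}$, $\{\rel{b,m,mi,bi}\}$, and $\Basic\setminus\{\rel{eq}\}$
belong to neither.

\section{From Finite Words to Partial Matches}\label{sec:partial}

In Sections~\ref{sec:partial}--\ref{sec:dfa} we assume that every rule has a
trigger. A triggerless rule is given one on a virtual variable with a single
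token spanning the plan. Fix a statement $\E$ with $n$ names, including $a_0$.

Let $w$ be a word of length $t$ that is empty or encodes a plan. A token of $w$
is \emph{open} if it ends at $t$, since later letters may prolong it. Otherwise
it is \emph{closed}. For a name $a[x=v]$, let $X_a(w)$ be the chain of tokens of
$w$ for $x$ with value $v$, followed by a top element $\infty$ that stands for a
future token. The \emph{status} of an element is $0$ if it is closed, $1$ if it
is open, and $2$ if it is $\infty$. Status is monotone, and only status $0$ can
be shared by two elements of $X_a(w)$.

\begin{definition}[Completions and partial matches]
The only \emph{completion} of a closed token is its own interval. The
completions of an open token have the same start and end at $t$ or later. The
completions of $\infty$ are the intervals starting at $t$ or later. A
\emph{partial match} on $w$ is a map $h\in\prod_aX_a(w)$ such that, for each
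atom $a\,R\,b$ separately, $h(a)$ and $h(b)$ have completions related by $R$.
Its \emph{status vector} is $\stat(h)\in\{0,1,2\}^n$.
\end{definition}

Call a pair in $X_a(w)\times X_b(w)$ \emph{settled} if one of its components is
closed. Call the starts of tokens and the ends of closed tokens \emph{known}
endpoints. Known endpoints are smaller than $t$, while the other endpoints of a
completion range freely from $t$ on. This has two consequences.
\begin{itemize}
\item[(F1)] All completions of a settled pair stand in the same basic relation.
\item[(F2)] Whether a pair has completions related by $R$ depends only on its
statuses and on the order, with ties, of its known endpoints.
\end{itemize}

The \emph{profile} of $w$ lists the values of its open tokens and the order,
with ties, of their starts. There are singly exponentially many profiles. The
profile $\pi$ of $w$ determines which letters $\sigma$ may legally follow, and
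$\pi$ and $\sigma$ determine the profile of $w\sigma$.

An element of $X_a(w\sigma)$ \emph{restricts} to the token of $w$ with the same
start, or to $\infty$ if there is none. It is determined by its restriction and
its status.

\begin{lemma}\label{lem:local}
Every partial match on $w\sigma$ restricts to a partial match on $w$. There are
a relation $\to_{\pi,\sigma}$ on status vectors and a set $F_\pi$ of status
vectors, both decidable in polynomial time, with the following properties. For
every word $w$ of profile $\pi$ and every partial match $h$ on $w$ of status $q$:
\begin{enumerate}
\item $h$ is the restriction of a partial match on $w\sigma$ of status $q'$ if
and only if $q\to_{\pi,\sigma}q'$;
\item $h$ is a match in the plan encoded by $w$ if and only if $q\in F_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A completion of an element is also a completion of its restriction, which gives
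the first claim. Consider a map $h'$ that restricts to $h$. Status $0$ stays
$0$. Status $1$ becomes $0$ if $\sigma$ starts a token for that variable, and
stays $1$ otherwise. Status $2$ may stay $2$, and may become $1$ if $\sigma$
starts a token with the required variable and value. So $q$ and $\sigma$
determine the possible statuses $q'$ of $h'$.

Atoms whose pair is settled under $h$ hold for $h'$ by (F1). In the other atoms,
each known endpoint under $h'$ is either $t$ or the start of an open token of
$w$. Their order is given by $\pi,q,q'$, so (F2) proves Item~1. For Item~2, no
name may have status $2$, and it only remains to check the atoms between open
tokens. These tokens end together, and $\pi$ gives the order of their starts.
\end{proof}

\section{NFA Accepting Solution Plans}\label{sec:nfa}

The NFA guesses a match for each trigger token and follows the status vectors of
these matches. To keep it small, we choose matches that do not overtake each
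other. Linearly ordered families of pending matches also underlie the automata
of~\cite{DGLM20,ADGGMS24}.

A state consists of a profile $\pi$ and a set $C_\E$ of status vectors for each
statement $\E$. Initially, $\pi$ is the profile of the empty word, and $C_\E$
contains only statuses of partial matches on that word. A legal letter $\sigma$
updates the profile and leads to any sets $C'_\E$ such that:
\begin{itemize}
\item[(N1)] under $\to_{\pi,\sigma}$, every vector of $C_\E$ has a successor in
$C'_\E$, and every vector of $C'_\E$ has a predecessor in $C_\E$;
\item[(N2)] if $\sigma$ starts a trigger token of a rule, then for some
statement $\E$ of the rule there are $q\in C_\E$ and $q'\in C'_\E$ with
$q\to_{\pi,\sigma}q'$, $q(a_0)=2$, and $q'(a_0)=1$.
\end{itemize}
A state is final if its profile $\pi$ is that of a nonempty word and each $C_\E$
is contained in the corresponding set $F_\pi$.

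\begin{lemma}\label{lem:nfa}
Every $\Gamma$-problem has a doubly exponential NFA, and plan existence is in
EXPSPACE. If $\Gamma\subseteq\Min$ or $\Gamma\subseteq\Max$, it has a singly
exponential NFA, and plan existence is in PSPACE.
\end{lemma}

\begin{proof}
In an accepting run, (N1) extends each step provided by (N2) to a path along the
whole word. By Lemma~\ref{lem:local}, this path comes from a match that maps
$a_0$ to the given trigger token. Conversely, given a solution, choose a match
for each trigger token of each rule. The statuses of their restrictions form an
accepting run.

Suppose that $\Gamma\subseteq\Min$. By~\eqref{eq:closed}, the matches of $\E$
are closed under pointwise minimum. Assign each trigger token $\tau$ to a
statement that it satisfies, and choose the least match $h_\tau$ of that
statement with $h_\tau(a_0)=\tau$. If $\tau\prec\tau'$ are assigned to the same
statement, then $\min(h_\tau,h_{\tau'})$ maps $a_0$ to $\tau$, so
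$h_\tau\le h_{\tau'}$. Each $C_\E$ is then a chain in $\{0,1,2\}^n$, and we may
restrict the NFA to sets of at most $2n+1$ vectors. If $\Gamma\subseteq\Max$,
choose greatest matches instead. The space bounds follow by guessing a run one
state at a time and applying Savitch's theorem.
\end{proof}

\section{DFA Accepting Solution Plans}\label{sec:dfa}

We define one DFA for all problems, and then count its reachable states in two
ways.

\subsection{States and Transitions}

For $\tau\in X_{a_0}(w)$, let $Q_\E(w,\tau)$ be the set of statuses of the
partial matches of $\E$ on $w$ that map $a_0$ to $\tau$. For a rule with
statements $\E_1,\dots,\E_k$, the \emph{entry} of $\tau$ is
\[
\bigl(\stat(\tau),\,Q_{\E_1}(w,\tau),\dots,Q_{\E_k}(w,\tau)\bigr).
\]
The state of the DFA $\mathcal A_P$ after reading $w$ consists of the profile
$\pi$ and, for each rule, the \emph{set} of entries of all
$\tau\in X_{a_0}(w)$. Illegal letters lead to a rejecting sink.

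If $\tau'\in X_{a_0}(w\sigma)$ restricts to $\tau$, Lemma~\ref{lem:local} gives
\[
Q_\E(w\sigma,\tau')=\{q' : q'(a_0)=\stat(\tau')\text{ and }
q\to_{\pi,\sigma}q'\text{ for some }q\in Q_\E(w,\tau)\}.
\]
The possible statuses of $\tau'$ depend only on $\stat(\tau)$ and $\sigma$, so
the next state is determined. A nonempty word is a solution if and only if, in
every entry of status $0$ or $1$, some $Q_\E$ intersects the corresponding
$F_\pi$. This defines the final states. The reachable part of $\mathcal A_P$ can
be built in time polynomial in its number of states, the length of a state, and
a singly exponential function of $|P|$.

\subsection{Disjunction-Free Rules over \texorpdfstring{$\Lat$}{L}}

The first count uses two classical ideas: a sublattice of a small product of
chains has few generators~\cite{Bir37}, and its extremal elements depend
monotonically on a fixed coordinate~\cite{Top78}. We write $\wedge$ and $\vee$
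for pointwise minimum and maximum.

\begin{lemma}\label{lem:lattice}
If $P$ is a disjunction-free $\Lat$-problem, then the reachable part of
$\mathcal A_P$ has singly exponential size and can be built in singly
exponential time.
\end{lemma}

\begin{proof}
Fix a rule, its statement $\E$, and a word $w$. We show that polynomially many
bits determine the set of entries.

For an atom $a\,R\,b$, let $Y\subseteq X_a(w)\times X_b(w)$ be the set of pairs
with completions related by $R$. We claim that if $y,d\in Y$ and $d$ is settled,
then $y\wedge d$ and $y\vee d$ are in $Y$. Take completions of $y$ related by
$R$, and complete each component of $d$ as follows. If it equals the
corresponding component of $y$, use the same completion. Otherwise use the token
itself or, for $\infty$, an interval later than all the others. In each
coordinate, the two completions are ordered like the elements that they
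complete. By (F1), the completions of $d$ are related by $R$,
so~\eqref{eq:closed} proves the claim.

The only incomparable unsettled pairs are $(o,\infty)$ and $(\infty,o')$, where
$o,o'$ are the open elements, if they exist. Thus $Y$ is a sublattice unless it
contains both. If it does, it also contains $(\infty,\infty)$, and we add
$(o,o')$ to it. The result is a sublattice: for settled $d\in Y$, the pair
$d\vee(o,o')$ is unsettled, and
$d\wedge(o,o')=(d\wedge(o,\infty))\wedge(\infty,o')$ is in $Y$ by two uses of
the claim. Call the atom \emph{enlarged} if $(o,o')$ was added and was not
already present.

Let $M$ be the set of maps in $\prod_aX_a(w)$ whose pairs belong to these
sublattices for all atoms. It is a sublattice. Its elements are partial matches,
except for those that give status $1$ to both names of an enlarged atom. Let
$K=\stat(M)$, and let $K_\tau$ be the set of statuses of the maps in $M$ that
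send $a_0$ to $\tau$. The set $K_\tau$ and the list of enlarged atoms determine
$Q_\E(w,\tau)$.

Since status is monotone, $K$ is a sublattice of $\{0,1,2\}^n$. Let $p_{a,i}$ be
its least vector with $a$-coordinate at least $i$, if there is one. Each
$q\in K$ equals $\bigvee_ap_{a,q(a)}$, so $K$ is determined by at most $3n$
vectors.

If $K_\tau\ne\emptyset$, let $l_\tau$ and $u_\tau$ be the least and greatest
maps in $M$ that send $a_0$ to $\tau$. Then
\[
K_\tau=\{q\in K:\stat(l_\tau)\le q\le\stat(u_\tau)\}.
\]
Indeed, if the status of $h\in M$ lies between these bounds, then
$(h\vee l_\tau)\wedge u_\tau$ has the same status and sends $a_0$ to $\tau$. As
in Lemma~\ref{lem:nfa}, both $l_\tau$ and $u_\tau$ are monotone in $\tau$. So
the pair $(\stat(l_\tau),\stat(u_\tau))$ takes at most $4n+1$ values.

The set of entries is determined by $K$, these pairs, the enlarged atoms, and
the set of statuses of those $\tau$ with $K_\tau=\emptyset$. This takes $O(n^2)$
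bits plus one bit per atom. There are $O(n)$ entries, so states have singly
exponential length.
\end{proof}

\subsection{Arbitrary Rules}

An entry has exponentially many bits, so there are triply exponentially many
sets of entries. We show that only singly exponentially many different entries
can be present at the same time. The reason is that a trigger token surrounded
by many others can borrow parts of their partial matches.

\begin{lemma}\label{lem:few}
For every statement $\E$ with $n$ names, over arbitrary relations, and every
word $w$, the set $Q_\E(w,\tau)$ takes $2^{O(n^2)}$ values as $\tau$ ranges over
$X_{a_0}(w)$.
\end{lemma}

\begin{proof}
Write $Q(\tau)$ for $Q_\E(w,\tau)$, and let $\tau_1\prec\tau_2\prec\cdots$ be
the tokens with $Q(\tau)\neq\emptyset$. A \emph{drop} of a vector $q$ is an
index $\ell$ with $q\in Q(\tau_\ell)\setminus Q(\tau_{\ell+1})$. If every $q$
has at most $D$ drops, the sequence $Q(\tau_\ell)$ changes at most $3^n(2D+1)$
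times. So it suffices to prove $D\le2^{O(n^2)}$.

\emph{Step 1: monotone sequences.} Represent $\infty$ by the interval
$[t+1,t+2]$, where $t=|w|$. Every element is now represented by one of its
completions. The \emph{shape} of a map consists of its status vector and the
order, with ties, of its $2n$ endpoints. There are at most $s=3^n(2n)^{2n}$
shapes. The minimum of two maps of the same shape has that shape, because
minimum preserves $<$ and $=$. By (F2), the shape determines whether a map is a
partial match. Hence, among the partial matches with a given shape and a given
image of $a_0$, there is a least one if there is any. As in Lemma~\ref{lem:nfa},
it is monotone in the image of $a_0$.

Let $L=7^{16n^2+1}$, and suppose that $q$ has at least $s^2L$ drops. For each
drop $\ell$, choose a partial match of status $q$ for $\tau_\ell$ and any
partial match for $\tau_{\ell+1}$. Keep $L$ drops with the same pair of shapes,
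and pass to least partial matches. No two drops of $q$ are consecutive, so we
obtain partial matches $f_1\le\dots\le f_L$ of one shape and
$g_1\le\dots\le g_L$ of one shape, with
\[
f_1(a_0)\prec g_1(a_0)\prec f_2(a_0)\prec\dots\prec g_L(a_0),\qquad
\stat(f_i)=q,\qquad q\notin Q(g_i(a_0)).
\]
We will contradict the last property.

\emph{Step 2: a homogeneous window.} A \emph{coordinate} is one of the $4n$
nondecreasing sequences given by the start or the end of $f_i(a)$ or $g_i(a)$,
as a function of $i$. A \emph{window} $W$ is a set of consecutive indices. For
coordinates $u,v$, write $u\ll_Wv$ if $u(\max W)<v(\min W)$. This relation can
only grow when $W$ shrinks.

Start from $\{1,\dots,L\}$, split the current window into seven equal parts, and
move to a part on which $\ll$ is strictly larger, if there is one. There are at
most $16n^2$ moves. We thus reach a window $W$ with parts $W_1,\dots,W_7$, all
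having the same relation $\ll$ as $W$.

Write $u\lesssim v$ if $v\ll u$ fails. This is equivalent to
$u(\min W')\le v(\max W')$, for any one of the eight windows $W'$. The relation
$\lesssim$ is reflexive and total. It is also transitive, since
$u\lesssim v\lesssim v'$ gives
\[
u(\min W)\le v(\max W_1)\le v(\min W_2)\le v'(\max W_2)\le v'(\max W).
\]
Let $Z$ be the equivalence class of the strictly increasing coordinate
$z(i)=\st(f_i(a_0))$. A coordinate outside $Z$ is either \emph{low} or
\emph{high}: its values on $W$ are all strictly smaller, or all strictly larger,
than all values on $W$ of the coordinates in $Z$.

If $u,v\in Z$, $j\in W_k$, and $j'\in W_{k+3}$, then
\begin{equation}\label{eq:gap}
u(j)\le u(\min W_{k+1})\le z(\max W_{k+1})<z(\min W_{k+2})
\le v(\max W_{k+2})\le v(j').
\end{equation}
In particular, no coordinate in $Z$ is constant on $W$. Suppose that an endpoint
of $f_i(a)$ gives a coordinate in $Z$. Then $f_{\min W}(a)\prec f_{\max W}(a)$,
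so the start and end coordinates are equivalent, and both are in $Z$. Moreover,
all $f_i(a)$ are closed, since two different elements share their status. Let
$N_f$ be the set of such names $a$. Define $N_g$ in the same way for $g$, where
the same facts hold. By the interleaving of the trigger tokens,
$a_0\in N_f\cap N_g$.

\emph{Step 3: a new partial match.} Fix $i^-\in W_1$, $i\in W_4$, and
$i^+\in W_7$. For $a\in N_f\setminus N_g$, the two endpoints of $g_i(a)$ are
both low or both high. Otherwise $g_i(a)$ would strictly contain $f_i(a)$, which
belongs to the same chain. Split $N_f\setminus N_g$ accordingly into $N^-$ and
$N^+$, let $N^0=N_f\cap N_g$, and set
\[
h(a)=\begin{cases}
f_{i^-}(a)&\text{if }a\in N^-,\\
g_i(a)&\text{if }a\in N^0,\\
f_{i^+}(a)&\text{if }a\in N^+,\\
f_i(a)&\text{if }a\notin N_f.
\end{cases}
\]
For $a\in N_f$, both $h(a)$ and $f_i(a)$ are closed, so $h$ has status $q$.
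Consider an atom on two names $a,b$, in either order.
\begin{itemize}
\item If $a,b$ fall under the same case of the definition, then $h$ agrees on
them with a partial match.
\item Let $a\in N_f$ and $b\notin N_f$. Each endpoint of $h(b)=f_i(b)$ is low or
high. So $h(a),h(b)$ stand in the same basic relation as $f_i(a),f_i(b)$. Both
pairs are settled, and the atom holds by (F1).
\item Let $a,b$ belong to different sets in the list $N^-,N^0,N^+$, with $a$ in
the earlier one. By~\eqref{eq:gap}, $h(a)\,\rel b\,h(b)$. By the definition of
the three sets, $g_i(a)$ is closed and $g_i(a)\,\rel b\,g_i(b)$. Again both
pairs are settled, and the atom holds.
\end{itemize}
Thus $h$ is a partial match of status $q$ with $h(a_0)=g_i(a_0)$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:dfa}
For every problem $P$, with arbitrary relations and disjunctions, the reachable
part of $\mathcal A_P$ has doubly exponential size and can be built in doubly
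exponential time.
\end{lemma}

\begin{proof}
Multiply the bounds of Lemma~\ref{lem:few} over the statements of a rule. A
reachable state has $2^{O(|P|^2)}$ entries, each of $2^{O(|P|)}$ bits. It is
therefore described by $2^{O(|P|^2)}$ bits.
\end{proof}

\section{From Computations to Plans}\label{sec:lower}

We now turn to the lower bounds. Basic relations suffice to force a plan to look
like a table with exponentially long rows. A relation outside $\Lat$ then lets a
rule compare distant cells of the table.

\subsection{Circuits}

Let $\SV_0$ be a set of variables and let $\env$ be a further variable with
values $0,1$, all with unrestricted transitions. \emph{Tick} $i$ is the interval
$[i,i+1]$. A \emph{layout} is a plan over $\SV_0\cup\{\env\}$, of horizon at
least $2$, in which the tokens of $\env$ are the ticks.

A \emph{circuit} is a Boolean circuit with latches that are initially $0$. It
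reads a layout tick by tick. At step $i$ it receives, for each $x\in\SV_0$, the
value of the token covering tick $i$, together with two flags telling whether
this is the first and whether it is the last tick of the token. It also receives
the value of $\env$ at tick $i-1$, or $0$ if $i=0$. It \emph{accepts} if its
output is $1$ at the last step.

\begin{lemma}\label{lem:circuit}
From a circuit $C$ one can build in polynomial time a disjunction-free
$\Basic$-problem $P_C$, over $\SV_0\cup\{\env\}$ and auxiliary variables that
include a variable $\clk$ with a single value, such that:
\begin{enumerate}
\item in every solution, all endpoints are endpoints of tokens for $\clk$, and
rescaling these tokens to ticks gives a layout accepted by $C$;
\item every accepted layout extends to a solution whose auxiliary tokens are
ticks. Their values at tick $i$ depend only on the inputs of $C$ up to step $i$
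and on whether this step is the last.
\end{enumerate}
\end{lemma}

\begin{proof}
The value of $\clk$ may follow itself. For $\env$ and each other auxiliary
variable, one rule per value requires every token to be equal ($\rel{eq}$) to a
token for $\clk$. These timelines then have the same intervals. On such
variables, the rule $a_0[y=v]\to\exists a_1[y'=v'].\,a_0\,\rel{eq}\,a_1$ says
that $y=v$ implies $y'=v'$ at each step.

Each wire is a Boolean variable. Each gate is a variable whose values are the
rows of its truth table, and each row implies the values of the wires. Each
latch is a variable whose values are pairs $(u,v)$, implying output $u$ and
input $v$, where $(u,v)$ can be followed only by $(v,0)$ or $(v,1)$.

A phase variable has values \emph{first}, \emph{middle}, and \emph{last}. The
value \emph{first} has no predecessor, \emph{last} has no successor, and
triggerless rules require both to occur. The former implies that all latches
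output $0$, and the latter that the circuit outputs $1$.

For $x\in\SV_0$, an auxiliary variable holds a value $v\in V_x$ and the two
flags, and implies the corresponding input wires. According to the flags, its
token must be in relation $\rel{eq}$, $\rel s$, $\rel f$, or $\rel d$ to a token
for $x$ with value $v$. This also prevents tokens for $x$ from ending strictly
inside a token for $\clk$. Finally, a variable with values $\bot,0,1$ feeds the
delayed input. The value $\bot$ has no predecessor and feeds $0$. A token with
value $0$ or $1$ must be met by a token for $\env$ with the same value.

These rules hold exactly when the auxiliary timelines describe the run of $C$ on
the rescaled layout and this run accepts. Both items follow.
\end{proof}

We turn $P_C$, possibly with further rules, into a game as follows. All rules
are system rules, Eve owns only $\env$, and all values are controllable. There
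are no domain rules, so all strategies of Eve are admissible. Rescaling does not
affect the truth of rules. Also, as long as the play is a prefix of a solution
of $P_C$, Eve moves exactly once per token for $\clk$. By
Lemma~\ref{lem:circuit}, the game is therefore equivalent to the following one.
At each tick, Charlie supplies the values and flags of $\SV_0$, and then Eve
supplies a bit. Charlie must reach an accepted layout that satisfies the further
rules.

\subsection{Carrying a Bit Across a Row}

From now on, the variables of $\SV_0$ have values \emph{on} and \emph{off}. We
only describe their on-tokens, and the remaining ticks are off-tokens of length
one. We write $a[x]$ for $a[x=\mathit{on}]$. No on-token covers any of the first
two or the last two ticks.

With these margins, endpoints of on-tokens can be compared using basic
relations. For an endpoint $t$ of a name $a$, quantify three tokens for $\clk$
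with $c^1_t\,\rel m\,c^2_t\,\rel m\,c^3_t$. Require $c^1_t\,\rel m\,a$ if $t$ is
the start of $a$, and $a\,\rel m\,c^2_t$ if it is the end. Then $t<t'$ is
equivalent to $c^1_t\,\rel b\,c^2_{t'}$, and $t\le t'$ to
$c^1_t\,\rel b\,c^3_{t'}$. In particular, we may use the abbreviation
\[
a\lhd k\quad\text{(``$a$ starts in $k$'')}\qquad\text{for}\qquad
\st(k)\le\st(a)<\en(k).
\]

Fix $n\ge1$. A \emph{cell}, or $0$-\emph{block}, consists of two ticks, and a
\emph{zone} of sixteen ticks. For $j\ge1$, a $j$-\emph{block} is the
concatenation
\[
\text{zone},\quad (j-1)\text{-block},\quad\text{zone},\quad
(j-1)\text{-block},\quad\text{zone}.
\]
Its two $(j-1)$-blocks are its \emph{children}. The center of a block divides it
into \emph{half $0$} and \emph{half $1$}. A \emph{row} is an $n$-block, and its
$2^n$ cells are numbered by $n$-bit \emph{addresses}.

A \emph{period} consists of a row, a \emph{gap} of $n$ ticks, and a \emph{query
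cell}. A variable $\mathit{top}$ has five on-tokens per period: the two halves
of the row, the gap, and the two halves of the query cell. For its tokens, we
write $k'=k+d$ for a chain of $d$ atoms $\rel m$ through on-tokens of
$\mathit{top}$. A \emph{bit variable} is a variable whose on-tokens are halves
of cells, at most one per cell. It \emph{stores} $\beta$ in a cell if half
$\beta$ is an on-token.

A \emph{defect of type} $\varepsilon\in\{0,1\}$ is a relation $R$ with a
crossing in which $I_\varepsilon\,R\,J_\varepsilon$ fails. Relations outside
$\Min$ have defects of type $0$, and relations outside $\Max$ have defects of
type $1$. A crossing has at most eight endpoints, so we may assume that they lie
in $\{1,\dots,15\}$ and that $\st(J_1)=8$. Given a defect, we add four variables
for each $1\le j\le n$.
\begin{itemize}
\item The on-tokens of $Z_j$ are the three zones listed in the definition of
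each $j$-block.
\item In each of these zones, $A_j$ has translated copies of $I_0,I_1$, and
$B_j$ has translated copies of $J_0,J_1$.
\item The variable $K_j$ covers each $j$-block with four on-tokens. They are
separated by the center of the left child, the start of $I_1$ in the middle
zone, and the center of the right child.
\end{itemize}
In the middle zone, $J_1$ starts at the center of the block. So $J_0$ starts in
half $0$, and $J_1$ in half $1$.

For a name $c$, a bit variable $y$, and a name $k[\mathit{top}]$, let
$\Lift(c,y,k)$ be the clause
\[
b_0\lhd c\ \wedge\ \bigwedge_{j=1}^n\bigl(b_{j-1}\lhd k_j\ \wedge\ a_j\lhd k_j
\ \wedge\ a_j\lhd z_j\ \wedge\ b_j\lhd z_j\ \wedge\ a_j\,R\,b_j\bigr)
\ \wedge\ b_n\lhd k,
\]
with fresh existentially quantified names $b_0[y]$, $k_j[K_j]$, $a_j[A_j]$,
$z_j[Z_j]$, and $b_j[B_j]$. It copies a bit from a cell to the scale of the row,
with errors in at most one direction.

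\begin{lemma}\label{lem:lift}
Let $c$ be a cell of a row in which $y$ stores $\beta$. Then $\Lift(c,y,k)$
holds when $k$ is half $\beta$ of this row. Whenever it holds, $k$ is some half
$\gamma$ of this row, with $\gamma\ge\beta$ for a defect of type $0$ and
$\gamma\le\beta$ for a defect of type $1$.
\end{lemma}

\begin{proof}
We show by induction that $b_j$ starts in some half $\gamma_j$ of the $j$-block
containing $c$. For $j=0$ this holds with $\gamma_0=\beta$. For $j\ge1$, the
child and the half in which $b_{j-1}$ starts determine $k_j$. The tokens $a_j$
and $b_j$ lie in the same zone, and there are four cases.
\begin{enumerate}
\item Left child, $\gamma_{j-1}=0$. Then $a_j$ lies in the left zone, so
$\gamma_j=0$. The pair $(I_0,J_1)$ of that zone satisfies the atoms.
\item Left child, $\gamma_{j-1}=1$. Then $a_j$ is $I_0$ in the middle zone. The
choice $b_j=J_1$ satisfies the atoms and gives $\gamma_j=1$. For a defect of
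type $0$, it is the only choice.
\item Right child, $\gamma_{j-1}=0$. Then $a_j$ is $I_1$ in the middle zone. The
choice $b_j=J_0$ satisfies the atoms and gives $\gamma_j=0$. For a defect of
type $1$, it is the only choice.
\item Right child, $\gamma_{j-1}=1$. Then $a_j$ lies in the right zone, so
$\gamma_j=1$. The pair $(I_0,J_1)$ of that zone satisfies the atoms.
\end{enumerate}
So $\gamma_j=\gamma_{j-1}$ can always be achieved. A defect of type $0$ forbids
a decrease, and a defect of type $1$ forbids an increase.
\end{proof}

\subsection{Tables}

Fix a finite alphabet $\Delta$. A \emph{record} consists of an address and a
symbol of $\Delta$. We write it with $m=O(n)$ bits, as its binary code followed
by the complement of that code. All records have equally many ones, so
\begin{equation}\label{eq:rail}
\text{a record that is bitwise at most another one is equal to it.}
\end{equation}

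A \emph{table} is a layout consisting of two ticks, $N\ge1$ periods, and two
more ticks. It has the variables described above, with separate copies of
$Z_j,A_j,B_j,K_j$ for each defect in use. Each cell of a row stores an
\emph{old} and a \emph{new} record, both with the address of the cell, on bit
variables $\mathit{old}_i$ and $\mathit{new}_i$ for $1\le i\le m$. Row $r$ thus
holds an old word $U_r$ and a new word $U'_r$ in $\Delta^{2^n}$. Each query cell
stores a record on bit variables $\mathit{qry}_i$, and its address is spelled by
$\env$ during the preceding gap. Five more variables mark, by their on-tokens,
the periods, the cells of all rows, those of all rows but the first, those of
all rows but the last, and the query cells of all periods but the first.

A circuit recognizing tables can be built in time polynomial in $n$. It keeps
the position within the period in binary. From this position it computes the
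prescribed tokens and the current address by descending the recursive definition
of blocks. It also remembers the contents of the current cell, the bits read in
the gap, and whether the current period is the first or is marked as the last.

The circuit cannot remember a whole row. We use rules to express one of two
conditions.
\begin{itemize}
\item[(G)] For $1<r\le N$, we have $U'_{r-1}=U_r$.
\item[(Q)] For $1<r\le N$, if the query record of period $r$ is $(\ell,\delta)$,
then $U'_{r-1}[\ell]=U_r[\ell]=\delta$.
\end{itemize}

\begin{lemma}\label{lem:glue}
Let $\Basic\subseteq\Gamma$. The following rules can be built in time polynomial
in $n$, and they express the stated conditions on tables.
\begin{enumerate}
\item If $\Gamma\not\subseteq\Min$ and $\Gamma\not\subseteq\Max$, a
disjunction-free $\Gamma$-rule for \textup{(G)}.
\item If $\Gamma\not\subseteq\Lat$, a disjunction-free $\Gamma$-rule for
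\textup{(Q)}.
\item In any case, two $\Basic$-rules with disjunctions for \textup{(Q)}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are defects of both types, giving clauses $\Lift^0$ and $\Lift^1$. The
trigger is a cell $c'$ of a row other than the first. The statement asks for a
row cell $c$ and tokens $k_i,k'_i$ for $\mathit{top}$ such that
\[
\bigwedge_{i=1}^m\Bigl(\Lift^0(c,\mathit{new}_i,k_i)\ \wedge\
\Lift^1(c',\mathit{old}_i,k'_i)\ \wedge\ k'_i=k_i+5\Bigr).
\]
By Lemma~\ref{lem:lift}, in any match $c$ lies in the row preceding that of
$c'$, and $k_i,k'_i$ are the same half $\gamma_i$ of the two rows. Bit $i$ of
the new record of $c$ is at most $\gamma_i$, which is at most bit $i$ of the old
record of $c'$. By~\eqref{eq:rail} the records are equal, including their
addresses. Conversely, equal records in consecutive rows give a match, by
copying every bit exactly.

(2) Take a defect of either type. The trigger is a query cell $d$ of a period
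other than the first. The statement asks for row cells $c,c'$, tokens
$u_i[\mathit{qry}_i]$, and tokens $k_i,k'_i,k''_i$ for $\mathit{top}$ such that,
for all $1\le i\le m$,
\[
u_i\lhd d,\quad u_i\lhd k''_i,\quad
\Lift(c,\mathit{new}_i,k_i),\quad k''_i=k_i+8,\quad
\Lift(c',\mathit{old}_i,k'_i),\quad k''_i=k'_i+3 .
\]
Let $\gamma_i$ be bit $i$ of the query record. Then $k_i$ is half $\gamma_i$ of
the preceding row, and $k'_i$ is half $\gamma_i$ of the current row. By
Lemma~\ref{lem:lift}, the cells $c,c'$ lie in these rows. The new record of $c$
and the old record of $c'$ are bitwise at most the query record for type $0$,
and bitwise at least that record for type $1$. By~\eqref{eq:rail}, both equal
it. The converse again follows by copying exactly.

(3) The first rule is triggered by each cell $c$ of a row other than the last.
Each statement locates the next period's query cell $d$ by $c\lhd p$,
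$p\,\rel m\,p'$, and $d\lhd p'$, where $p,p'$ are periods. For each address bit
and each $\beta\in\{0,1\}$, one statement says that this bit is $\beta$ in the
new record of $c$ and $1-\beta$ in $d$. For each $\delta\in\Delta$, one
statement says that both records have symbol $\delta$. To test that $y$ stores
$0$ or $1$ in a cell, we ask for an on-token of $y$ with the same start or the
same end as the cell, respectively. The rule thus says that the cell with the
queried address has the queried symbol. The second rule does the same for the
old records of all rows but the first and the query cell of the same period.
\end{proof}

\section{The Maximal Subsets of Allen's Algebra}\label{sec:main}

We can now prove the two dichotomies. We use the fact that EXPTIME and 2EXPTIME
coincide with alternating polynomial space and alternating exponential space,
respectively~\cite{CKS81}.

Let $M$ be a fixed deterministic or alternating machine that uses $2^n$ tape
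cells, where $n$ is polynomial in the input length. We may assume that all
computations halt after at least one step, and that each nonhalting
configuration has two successors, which coincide if $M$ is deterministic.
Configurations are words in $\Delta^{2^n}$. Let $C_M$ be a circuit accepting the
tables in which:
\begin{itemize}
\item $U_1$ is the initial configuration and $U'_N$ is an accepting halting one;
\item each $U'_r$ is a successor of $U_r$. If $U_r$ is universal, it is the
successor selected by the value of $\env$ at the tick preceding row $r$.
\end{itemize}
The words $U_r$ and $U'_r$ are read in parallel, so the second check is
finite-state. Hence $C_M$ can be built in polynomial time.

\begin{theorem}[Plan existence]\label{thm:plan}
Let $\Gamma$ be a set of relations containing the basic ones. The following
holds both for arbitrary and for disjunction-free $\Gamma$-problems.
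\begin{enumerate}
\item If $\Gamma\subseteq\Min$ or $\Gamma\subseteq\Max$, the problems have
singly exponential NFAs, and plan existence is PSPACE-complete.
\item Otherwise, plan existence is EXPSPACE-complete. The problems have doubly
exponential NFAs, and some problems of size polynomial in $n$ require NFAs with
at least $2^{2^n}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:nfa} gives the upper bounds. PSPACE-hardness follows from
Lemma~\ref{lem:circuit}, applied to a circuit whose latches hold the
configuration of a polynomial-space machine.

In the second case, let $M$ be deterministic, and add the rule for (G) to
$P_{C_M}$. By Lemmas~\ref{lem:circuit} and~\ref{lem:glue}, the resulting problem
has a solution if and only if $M$ accepts.

For the size bound, let $\Delta=\{0,1\}$, and take the circuit that accepts all
tables together with the rule for (G). For each $U\in\Delta^{2^n}$, choose a
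solution with unit clock tokens, two periods, and $U'_1=U_2=U$. Split its word
after the first period as $w_Uw'_U$. If $U\ne V$, then $w_Uw'_V$ is not a
solution. So accepting runs on the chosen words are in pairwise different states
at the split.
\end{proof}

\begin{theorem}[Synthesis]\label{thm:synthesis}
Let $\Gamma$ be a set of relations containing the basic ones.
\begin{enumerate}
\item If $\Gamma\subseteq\Lat$, disjunction-free $\Gamma$-problems have singly
exponential DFAs, and strategy existence for disjunction-free $\Gamma$-games is
EXPTIME-complete.
\item If $\Gamma\not\subseteq\Lat$, some disjunction-free $\Gamma$-problems of
size polynomial in $n$ require DFAs with at least $2^{2^n}$ states, and strategy
existence for disjunction-free $\Gamma$-games is 2EXPTIME-complete.
\item With disjunctions allowed, all $\Gamma$-problems have doubly exponential
DFAs, and strategy existence for $\Gamma$-games is 2EXPTIME-complete.
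\end{enumerate}
Winning strategies can be synthesized within the same time bounds, and hardness
holds without domain rules.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:game}, \ref{lem:lattice}, and~\ref{lem:dfa} give the upper
bounds. For EXPTIME-hardness, apply Lemma~\ref{lem:circuit} to a circuit that
simulates an alternating polynomial-space machine. It reads existential choices
from a variable of Charlie and universal choices from $\env$.

For 2EXPTIME-hardness, let $M$ be alternating, and consider the game for
$P_{C_M}$ together with (Q). This condition is expressed by
Lemma~\ref{lem:glue}(2) for Item~2 and by Lemma~\ref{lem:glue}(3) for Item~3. As
in lower bounds for LTL synthesis~\cite{Ros92}, the environment is responsible
for pointing out errors.

If $M$ accepts, Charlie writes an accepting computation that follows Eve's
choices, with $U_r=U'_{r-1}$. When row $r$ begins, he knows $U'_r$, and hence
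whether the row is the last. When a query cell begins, he knows the queried
address and writes the correct symbol. So he wins.

If $M$ rejects, Eve selects a rejecting successor at each universal
configuration. Whenever $U_r\ne U'_{r-1}$, she uses the gap of period $r$ to
spell an address where the two words differ, and (Q) fails whatever Charlie
answers. A successful prefix would therefore satisfy (G). It would describe a
computation that stays among configurations from which $M$ rejects and yet ends
by accepting, which is impossible.

For the size bound in Item~2, let $\Delta=\{0,1\}$, and take the circuit that
accepts all tables together with the rule for (Q). For $U\in\Delta^{2^n}$, let
$w_U$ encode the initial margin and a first period with $U'_1=U$ that is not
marked as the last, with auxiliary timelines as in Lemma~\ref{lem:circuit}(2).
Suppose that $U[\ell]\neq V[\ell]$. Extend $w_U$ to a solution by a second
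period with $U_2=U$ and query $(\ell,U[\ell])$. The same continuation does not
extend $w_V$ to a solution. So the words $w_U$ lead to pairwise different
states.
\end{proof}

Thus, among the sets containing the basic relations, $\Lat$ is the unique
maximal one whose disjunction-free rules have singly exponential DFAs, and
$\Min$ and $\Max$ are the only maximal ones with singly exponential NFAs.
Qualitative atoms belong to $\Lat$ and define all basic relations. Hence
qualitative games are EXPTIME-complete without disjunctions, whether or not
their rules are eager, and 2EXPTIME-complete with disjunctions.

\section{Conclusions}\label{sec:conclusions}

We classified automata size, plan existence, and strategy existence for every
subset of Allen's algebra that contains the basic relations. Closure under one
of minimum and maximum characterizes singly exponential NFAs. For
disjunction-free rules, closure under both characterizes singly exponential
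DFAs. Doubly exponential DFAs suffice for all rules.

Two cases are not covered. The lower bounds use basic relations to build tables,
so they do not classify sets that omit some of those relations. The exchange
argument of Lemma~\ref{lem:few} checks one pair of names at a time, so it does
not apply to atoms that relate three or more tokens. Extending the
classification to either case remains open.

\end{document}
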